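\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ub}{\bar u}
\newcommand{\vb}{\bar v}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{\mathcal{E}}

\title{Who Gets What in Random Assignment Games\\ with Unbounded Productivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the core of an assignment game with $n$ firms, $n+o(n)$ workers, and i.i.d.\ nonnegative productivities with a continuous distribution. Let $Q(t)$ be the productivity exceeded with probability $1/t$. With no further assumption, one extra worker drives the workers' share of the surplus to zero throughout the core if and only if $Q(n/\log n)/Q(n)\to1$. We also give necessary and sufficient conditions for two forms of the approximate law of one price when the imbalance is fixed. We then compute the division of the surplus. For unbounded tails lighter than every power, under regularity conditions on the hazard rate and with a fixed excess of workers, the workers' share is asymptotic to $\min\{1/2,\,1-Q(n/\log n)/Q(n)\}$. For regularly varying tails with exponent $\beta>1$, the workers' shares in the core converge to the interval $[\frac{\beta-1}{2\beta},\frac{\beta+1}{2\beta}]$, whichever side is short. For exponential productivities in a balanced market, the firm-optimal salaries sum to $n(\log\log n+\gamma-1+o(1))$ in probability, where $\gamma$ is Euler's constant. This proves and sharpens a conjecture of Hassidim and Romm.
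\end{abstract}

\section{Introduction}\label{sec:intro}

When identical firms compete for identical workers, all workers earn the same salary, and one worker too many brings that salary down to zero. \citet{hr2014} showed that both predictions survive, approximately, when the productivities of firm-worker pairs are independent draws from a bounded distribution with a positive continuous density. They asked what happens when the distribution is unbounded, and pointed to two forces that could overturn the predictions. A ``good'' outlier has exceptionally productive matches and can keep part of their value. A ``bad'' outlier has no productive match, so that she is a poor substitute for the other workers and their salaries rise. For exponential productivities they conjectured that the firm-optimal salaries in a balanced market sum to $\Theta(n\log\log n)$.

This paper determines when these forces matter and how much of the surplus they move. Throughout, productivities are i.i.d., nonnegative and continuously distributed. There are $n$ firms and $n+k$ workers, with $0\le k=o(n)$, and limits are in probability. The answers are expressed through the tail quantile $Q(t)$, the productivity exceeded with probability $1/t$.

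Our first result needs no other assumption on the distribution. Fix $k$, and measure payoffs relative to the average value of a match. Throughout the core, all agents on the same side get approximately the same payoff if and only if $Q(n^2)\sim Q(n)$. The mean deviation of payoffs vanishes if and only if $Q(2n)\sim Q(n)$. For $k\geq1$, the short side takes the whole surplus if and only if $Q(n/\log n)\sim Q(n)$. These conditions are different. In particular, almost all workers may earn almost the same salary while that salary stays far above zero in spite of unemployment.

Our second result computes the division of the surplus for two classes of distributions. The first consists of unbounded tails that are lighter than every power and have a regular hazard rate. It includes the exponential, half-normal, Weibull and lognormal distributions, and we assign it the exponent $\beta=\infty$. The second consists of all regularly varying tails, with exponent $\beta\in(0,\infty)$. In both classes, the workers' share under the firm-optimal allocation is
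\begin{equation}\label{eq:formula}
\min\left\{1-\frac{Q(n/\ell)}{Q(n)},\ \frac12\Big(1-\frac1\beta\Big)_+\right\}+o(1),
\qquad \ell=\log\frac{n+k+1}{k+1}.
\end{equation}
The first term reflects bad outliers: a typical worker's best match is worth about $Q(n)$, while that of the $(k+1)$st worst worker is worth about $Q(n/\ell)$. The second term reflects good outliers, who leave a fraction $\min\{1,1/\beta\}$ of the surplus open to bargaining.

It follows that the size of the core is not monotone in the weight of the tail. In a balanced market with exponential or lognormal productivities, the core allows any split between the sides in the limit. For certain heavier tails, still with all moments finite, it allows only the equal split. For power tails it widens again, and for $\beta\le1$ it once more allows any split.

Our third result identifies the limiting distribution of salaries. It covers all regularly varying tails and, under one more regularity condition that the four examples above satisfy, the lighter tails. The conjecture of Hassidim and Romm follows, with its leading constant and its second-order term.

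The main difficulty is that with light tails a single agent can move every salary, so the salary level cannot be read from a local limit of the market. We locate it through an estimate that holds for every continuous distribution. If $G$ is the cdf of productivities, $u_i^+$ are the firm-optimal profits and $k\ge1$, then $-\sum_i\log G(u_i^+)$ equals $\ell$ up to an error that is bounded in probability. An exchange identity carries the argument over to balanced markets. Heavier tails are handled by comparison with markets that have more agents or private outside options.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:lop} proves the necessary and sufficient conditions. Section~\ref{sec:division} derives the shares and the salary distributions, Section~\ref{sec:applications} works out examples, and Section~\ref{sec:conclusion} lists what remains open.

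\section{Related Work}\label{sec:related}

The structure of the core is due to \citet{ss1971}. \citet{demange1982} and \citet{leonard1983} identified its extreme payoffs with marginal contributions, and \citet{shapley1962} showed how these respond to entry.

The closest work is \citet{hr2014}, from which we take the model, the notion of good and bad outliers, and the heuristic that the worst worker sets the salary level. For unbounded distributions that paper gives simulations, and shows that with exponential productivities some two salaries differ by $\Omega(\log n)$. A later version \citep{rh2015} allows for firm quality and human capital, with a law of one price that again assumes bounded noise. \citet{fs2007} bound the dual variables of the assignment problem with uniform costs. \citet{kss2018} prove core convergence in a model with finitely many types, in which an agent's shock depends only on the partner's type. The advantage of the short side in markets without transfers was discovered by \citet{akl2017}.

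For unbounded entries, the literature on random assignment has concentrated on the total surplus. \citet{lt2022} show that its mean is asymptotic to $nQ(n)$ when $Q$ is slowly varying; see also \citet{ms2021} and \citet{moskalenko2025}. These results do not say how the surplus is divided. The condition $Q(2n)\sim Q(n)$ is the criterion of \citet{gnedenko1943} for relative stability of a maximum.

Several of our tools also come from random assignment. The distributional recursion for marginal contributions goes back to \citet{mp1985} and \citet{aldous2001}. Adding or deleting one agent and exchanging edges along alternating paths is central to \citet{nps2005} and \citet{wastlund2009}. Recent uses of optimal dual solutions include \citet{css2026} and \citet{mordant2026}. In Claim~\ref{cl:power}, the argument that upper and lower bounds on a tree coincide is that of \citet{wastlund2012}, applied to a different intensity. \citet{elmp2024} study the corresponding recursion on general Galton--Watson trees.

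\section{Model and Notation}\label{sec:model}

A market $M$ has $n$ firms, indexed by $i$, and $m=n+k$ workers, indexed by $j$. The productivities $\alpha_{ij}$ are i.i.d.\ with a continuous cdf $G$ that does not depend on $n$ and has $G(0)=0$. Limits are taken along any sequence of sizes with $n\to\infty$ and $0\le k=o(n)$. We write whp for ``with probability tending to one,'' and use $O_P$ and $o_P$ in the usual way. Put $\Gb=1-G$ and
\[
Q(t)=\inf\{x\ge0:\Gb(x)\le 1/t\},\qquad q=Q(n),\qquad \ell=\log\frac{m+1}{k+1}.
\]
Thus $Q(t)=0$ for $t\le1$, $\Gb(Q(t))=1/t$ for $t\ge1$, and $\ell\to\infty$.

Let $V=V(M)$ be the largest total productivity of a matching. Almost surely the optimal matching $\mu$ is unique and matches every firm. A \textbf{core allocation} consists of profits $u_i\ge0$ and salaries $v_j\ge0$ such that $u_i+v_j\ge\alpha_{ij}$ for all pairs, with equality on $\mu$, and unmatched agents get zero. The mean profit and mean salary are $\ub$ and $\vb$. There is a firm-optimal core allocation $(u^+,v^-)$ and a worker-optimal one $(u^-,v^+)$ \citep{ss1971}. The workers' share of the surplus ranges over the interval with endpoints
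\[
\sigma^\pm=\frac1V\sum_j v_j^\pm .
\]

We write $M-z$ for the market without agent $z$, and $M+j$ for the market with an additional independent worker. The following facts hold for every nonnegative matrix, and also with the two sides interchanged.
\begin{enumerate}
\item[(F1)] $v_j^+(M)=V(M)-V(M-j)$, the marginal contribution of $j$ \citep{demange1982,leonard1983}.
\item[(F2)] Adding a worker weakly lowers the marginal contribution of every other worker and weakly raises that of every firm \citep{shapley1962}.
\item[(F3)] $v_j^+(M)=\max_i\big(\alpha_{ij}-u_i^+(M-j)\big)_+$. If $j$ is matched to $i$, then $v_j^+(M)=\alpha_{ij}-u_i^+(M-j)$.
\end{enumerate}
Fact (F3) follows from (F1) by considering the possible partners of $j$. Column $j$ is independent of $M-j$, so
\begin{equation}\label{eq:cavity}
\PP\big(v_j^+(M)\le x\mid M-j\big)=\prod_i G\big(x+u_i^+(M-j)\big),\qquad x\ge0,
\end{equation}
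and likewise for firms.

A positive function $f$ is regularly varying with index $\rho$ if $f(ct)/f(t)\to c^\rho$ for all $c>0$, and slowly varying if $\rho=0$. The convergence is then locally uniform in $c$. Moreover, for each $\epsilon>0$ we have $f(ct)/f(t)\le2\max\{c^{\rho+\epsilon},c^{\rho-\epsilon}\}$ once $t$ and $ct$ are large (Potter's bound); see \citet[Chapter~1]{bgt1987}. Since $Q$ is monotone, it is slowly varying if and only if $Q(2n)/Q(n)\to1$.

\section{The scope of the law of one price}\label{sec:lop}

\begin{theorem}\label{th:iff}
Let $G$ be any continuous cdf with $G(0)=0$, and fix $k\ge0$.
\begin{enumerate}
\item We have $\max_{i,i'}|u_i-u_{i'}|+\max_{j,j'}|v_j-v_{j'}|=o_P(V/n)$ uniformly over the core if and only if $Q(n^2)/Q(n)\to1$.
\item We have $\sum_i|u_i-\ub|+\sum_j|v_j-\vb|=o_P(V)$ uniformly over the core if and only if $Q(2n)/Q(n)\to1$.
\item If $k\ge1$, then $\sigma^+\to0$ in probability if and only if $Q(n/\log n)/Q(n)\to1$.
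\end{enumerate}
\end{theorem}

The claims in this section allow any $k=o(n)$, since we use them again later. Let $u_{(s)}$ and $v_{(s)}$ be the $s$th smallest profit and salary, and put
\[
\theta_s=Q\Big(\frac{s}{3\log(em/s)}\Big),\qquad 1\le s\le n.
\]
An agent ranks the other side in decreasing order of joint productivity.

\begin{claim}\label{cl:holes}
Whp every core allocation satisfies $u_{(s)}+v_{(s)}\ge\theta_s$ for all $s\le n$. A given agent is whp matched, and the rank she assigns to her partner is $O_P(1)$.
\end{claim}

\begin{proof}
A given $s\times s$ submatrix has no entry above $\theta_s$ with probability at most $(em/s)^{-3s}$. There are at most $(em/s)^{2s}$ such submatrices, and $\sum_{s\le n}(em/s)^{-s}\to0$. So whp, for every $s$, each of them has an entry above $\theta_s$. Applying this to the $s$ lowest paid agents on each side proves the first assertion.

On the same event, fewer than $2s$ matched pairs have productivity at most $\theta_s$. Otherwise, order $2s$ such pairs by profit in some core allocation and let $x$ be the $s$th profit. The first $s$ firms get at most $x$ and the last $s$ workers get at most $\theta_s-x$, so their submatrix has no entry above $\theta_s$. Now take $s=\lceil\delta n\rceil$. By exchangeability, a given agent has a match worth more than $\theta_s$ with probability at least $1-2\delta-o(1)$. The expected number of her entries above $\theta_s$ is bounded in terms of $\delta$ alone.
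\end{proof}

When $Q$ is slowly varying, define
\begin{equation}\label{eq:b}
b=\sup_{t>0}\frac{|Q(nt)-q|}{\max\{t,1/t\}^{1/8}}.
\end{equation}
Local uniform convergence and Potter's bound give $b=o(q)$.

\begin{claim}\label{cl:disp}
If $Q$ is slowly varying, then uniformly over the core
\[
\frac1n\sum_i(u_i-\ub)^2+\frac1m\sum_j(v_j-\vb)^2+(\ub+\vb-q)^2=O_P(b^2).
\]
In particular $V=(1+o_P(1))nq$.
\end{claim}

\begin{proof}
Let $R_i$ be the largest entry of row $i$. It is distributed as $Q(1/U)$, where $U$ is the minimum of $m$ uniform variables on $[0,1]$. Hence \eqref{eq:b} gives $\E(R_i-q)^2=O(b^2)$. It also gives $0\le q-\theta_s\le Cb(n/s)^{1/4}$.

Put $z_s=u_{(s)}+v_{(s)}$ and $p=\lceil n/2\rceil$. The sequence $z_s$ is nondecreasing, whp $z_s\ge\theta_s$, and
\[
\sum_{s\le n}z_s\le V\le\sum_iR_i=nq+O_P(nb).
\]
Therefore $(n-p+1)(z_p-q)\le O_P(nb)+\sum_{s<p}(q-\theta_s)=O_P(nb)$, and $z_p=q+O_P(b)$. For $s\le p$,
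\[
(u_{(p)}-u_{(s)})+(v_{(p)}-v_{(s)})=z_p-z_s\le |z_p-q|+Cb(n/s)^{1/4}.
\]
So the downward deviations from $u_{(p)}$ and $v_{(p)}$ have mean square $O_P(b^2)$. For a matched pair $(i,j)$,
\[
u_i-u_{(p)}\le |R_i-z_p|+(v_{(p)}-v_j)_+,\qquad
v_j-v_{(p)}\le |R_i-z_p|+(u_{(p)}-u_i)_+ .
\]
Unmatched workers have no upward deviation. So the upward deviations also have mean square $O_P(b^2)$, and the claim follows.
\end{proof}

Claim~\ref{cl:disp} leaves one number undetermined, the salary level $\vb$. To find it, put
\[
\psi=-\log G,\qquad S(M)=\sum_i\psi\big(u_i^+(M)\big).
\]

\begin{claim}\label{cl:S}
If $k\ge1$, then $\PP(|S(M)-\ell|\ge x)\le3e^{-x}$ for all $x\ge0$.
\end{claim}

\begin{proof}
Almost surely a worker is unmatched exactly when her marginal contribution is zero. By \eqref{eq:cavity}, a new worker is unmatched with conditional probability $e^{-S(M)}$. By exchangeability $\E e^{-S(M)}=(k+1)/(m+1)=e^{-\ell}$, so $\PP(S(M)\le\ell-x)\le e^{-x}$.

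In the other direction, $S(M-j)\ge S(M)$ by (F2), and $k$ workers are unmatched. Hence
\[
k\,\PP(S(M)\ge\ell+x)\le\sum_j\PP\big(j\text{ is unmatched},\ S(M-j)\ge\ell+x\big)\le me^{-\ell-x}.
\]
Finally, $m/k\le2e^\ell$.
\end{proof}

A balanced market has no unmatched worker, and needs a separate argument. Write
\[
\Delta_{ij}=V(M)-V(M-i-j),\qquad S_j=\sum_i\psi(\Delta_{ij}).
\]

\begin{claim}\label{cl:balanced}
Let $k=0$, let $M'=M+j_0$, and let $j^*$ be the unmatched worker of $M'$.
\begin{enumerate}
\item For each firm $i$, either $u_i^+(M)=u_i^+(M')$, or else $j^*\ne j_0$ and $u_i^+(M)=\Delta_{ij^*}$.
\item Each $S_j$ is a standard exponential variable. Hence $\max_jS_j\le\ell+O_P(1)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\mu'$ be optimal for $M'$ and $\pi$ optimal for $M-i$. The component of $i$ in $\mu'\cup\pi$ is a path $P$ with $i$ at one end. Exchange the edges of the two matchings along $P$. This preserves the sum of their values.

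If $j_0\notin P$, we obtain matchings of $M'-i$ and of $M$. Thus
\[
V(M')+V(M-i)\le V(M'-i)+V(M),
\]
that is, $u_i^+(M')\le u_i^+(M)$. Equality follows from (F2).

If $j_0\in P$, it is the other end of $P$, since $\pi$ misses it. Every vertex of $P$ is then covered by $\mu'$, so $j^*\notin P$. We obtain matchings of $M-i-j^*$ and of $M'$. Thus $V(M-i)\le V(M-i-j^*)$, and the reverse inequality is trivial.

For the second part, $\Delta_{ij}=v_j^+(M)+u_i^+(M-j)$. So $e^{-S_j}$ is the conditional cdf \eqref{eq:cavity} evaluated at $v_j^+(M)$. This cdf is continuous on $[0,\infty)$, and it vanishes at zero because some firm is unmatched in $M-j$. Therefore $e^{-S_j}$ is uniform on $[0,1]$. A union bound finishes the proof.
\end{proof}

\begin{claim}\label{cl:upper}
If $Q$ is slowly varying and $k\ge0$, then
\[
\vb^+(M+j)=\vb^-(M)+O_P(b),\qquad \vb^-(M)\le q-Q\Big(\frac n{6\ell}\Big)+O_P(b).
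\]
\end{claim}

\begin{proof}
Fix $K$. The $K$ largest entries of the new column are $q+O_P(b)$. They belong to uniformly random firms, chosen independently of $M$. By Claim~\ref{cl:disp}, each of these firms has $u_i^+(M)=\ub^+(M)+O_P(b)$. The partner of $j$ has rank $O_P(1)$, so (F3) gives
\[
v_j^+(M+j)=q-\ub^+(M)+O_P(b)=\vb^-(M)+O_P(b).
\]
By exchangeability and Claim~\ref{cl:disp}, the left side is $\vb^+(M+j)+O_P(b)$.

Next, $S(M)\le3\ell$ whp. For $k\ge1$ this follows from Claim~\ref{cl:S}. For $k=0$, Claim~\ref{cl:balanced} gives $S(M)\le S(M')+\max_jS_j\le2\ell+O_P(1)$. Since $\Gb\le\psi$, whp at least half of the firms have $\Gb(u_i^+)\le6\ell/n$, and hence $u_i^+\ge Q(n/(6\ell))$. Now apply Claim~\ref{cl:disp}.
\end{proof}

The last tool is deterministic. For $t\ge0$, let $V_t$ and $v_{j,t}^+$ be the value and the marginal contributions in the \textbf{truncated game}, whose productivities are $(\alpha_{ij}-t)_+$.

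\begin{claim}\label{cl:trunc}
For every nonnegative matrix, $v_{j,t}^+\le v_j^+\le v_{j,t}^++t$.
\end{claim}

\begin{proof}
Give each firm a private extra worker, worth $t$ to it and zero to other firms. The value becomes $nt+V_t(M)$, and $nt+V_t(M-j)$ without $j$. By (F2), $v_{j,t}^+\le v_j^+$. If instead each worker gets a private firm worth $t$, the two values are $mt+V_t(M)$ and $(m-1)t+V_t(M-j)$. By (F2), $v_j^+\le v_{j,t}^++t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
\emph{Part 2.} Sufficiency follows from Claim~\ref{cl:disp}. For necessity, take the firm-optimal allocation, put $c=\ub+\vb\ge V/m$, and fix a small $\epsilon>0$. All but $o_P(n)$ agents are within $\epsilon c$ of the mean of their side. Let $J(i)$ be the favorite worker of firm $i$. Then
\[
u_i+v_{\mu(i)}\le R_i\le u_i+v_{J(i)}.
\]
The $J(i)$ are independent and uniform, so $\sum_j|J^{-1}(j)|^2=O_P(n)$. By Cauchy--Schwarz, the $o_P(n)$ exceptional workers are the favorites of $o_P(n)$ firms. Hence $|R_i-c|\le2\epsilon c$ for all but $o_P(n)$ firms. But whp a positive fraction of the $R_i$ are at most $Q(n)$, and a positive fraction exceed $Q(2n)$. Thus $Q(2n)/Q(n)\le(1+2\epsilon)/(1-2\epsilon)$ for large $n$.

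\emph{Part 1.} If $Q(n^2)\sim Q(n)$, then $Q(n^c)\sim Q(n)$ for every $c>0$. So $\eta=Q(n^3)-Q(n^{1/3})$ is $o(q)$. Let $s=\lceil\sqrt n\rceil$. Whp no entry exceeds $Q(n^3)$, and every row and column has at least $s+k$ entries above $Q(n^{1/3})$. Looking at the row of the lowest paid firm, we find $s$ matched workers who earn at least $Q(n^{1/3})-u_{(1)}$. Their employers earn at most $u_{(1)}+\eta$. Thus $u_{(s)}\le u_{(1)}+\eta$, and likewise $v_{(s)}\le v_{(1)}+\eta$. Since $\theta_s\ge Q(n^{1/3})$, Claim~\ref{cl:holes} gives $u_{(1)}+v_{(1)}\ge Q(n^3)-3\eta$. A matched pair shares at most $Q(n^3)$, so every payoff is within $3\eta$ of the lowest one on its side. Also $V=(1+o_P(1))nq$.

Conversely, the property in part 1 implies the one in part 2, so Claim~\ref{cl:disp} applies. It follows that $\max_{i,j}\alpha_{ij}\le\max_iu_i+\max_jv_j=(1+o_P(1))q$. The largest entry exceeds $Q(n^2)$ with probability at least $1-1/e$, so $Q(n^2)\sim q$.

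\emph{Part 3.} If $Q(n/\log n)\sim q$, then $Q$ is slowly varying. Claim~\ref{cl:upper}, applied to the market with one worker fewer, gives $\vb^+=o_P(q)$.

Conversely, suppose that $\sigma^+\to0$ in probability. We first show that $Q$ is slowly varying. If not, $Q(2n)\ge(1+\eta)q$ along a subsequence, for some $\eta>0$. Let $B=\sum_{i,j}(\alpha_{ij}-q)_+$. Whp $B\ge\eta qn/3$ and at most $2n$ entries exceed $q$. On this event $V\le nq+B\le(1+3/\eta)B$. Call an entry above $q$ isolated if it is the only such entry in its row and column, and let $B'$ be the part of $B$ due to isolated entries. Claim~\ref{cl:trunc} with $t=q$ gives $\sum_jv_j^+\ge B'$. The event above depends only on the multiset of entries. Given that multiset, positions are uniformly random, so each entry above $q$ is isolated with probability bounded away from zero. Hence $\E\sigma^+$ is bounded away from zero, a contradiction.

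Now truncate at $t=Q(2n/\log n)$, and fix a worker $j$. A truncated column is zero with probability $p\sim n^{-1/2}$. The number of nonzero columns other than column $j$ is $\mathrm{Bin}(m-1,1-p)$. In a balanced market it is $\mathrm{Bin}(n-1,1-p)$. These laws have total variation distance $o(1)$, because $k$ is fixed and $np(1-p)\to\infty$. Given this number, the law of $v_{j,t}^+$ is the same in both markets. Moreover, $v_{j,t}^+$ is at most the column maximum, whose $L^2$ norm is $O(q)$. So its means in the two markets differ by $o(q)$.

In the balanced truncated game, the marginal contributions of the $2n$ agents sum to at least $V_t\ge V-nt$, by (F1). They all have the same mean, which is therefore at least $(q-t)/2-o(q)$. By Claim~\ref{cl:trunc}, in the original market
\[
\E\,\vb^+\ge\tfrac12(q-t)-o(q).
\]
But $\vb^+/q$ tends to zero in probability and is bounded in $L^2$. Hence $t\sim q$, and $Q(n/\log n)\sim q$ by slow variation.
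\end{proof}

\section{The division of the surplus}\label{sec:division}

We consider two classes of unbounded distributions.
\begin{enumerate}
\item[(L)] On some half-line $[x_0,\infty)$, $G$ has a positive continuous density $g$. The hazard rate $h=g/\Gb$ satisfies $xh(x)\le C_0\,yh(y)$ for $x_0\le x\le y$ and some constant $C_0$. The function $a(t)=tQ'(t)=1/h(Q(t))$ is slowly varying.
\item[(P)] $\Gb$ is regularly varying with index $-\beta$, where $0<\beta<\infty$.
\end{enumerate}
The inequality in (L) is a weak form of an increasing generalized failure rate. Under (L), $Q$ is slowly varying \citep[Proposition~1.5.9a]{bgt1987}, so the tail is lighter than every power. In that case we write
\[
a=a(n),\qquad r=Q(n/\ell),\qquad D=q-r .
\]

\begin{theorem}\label{th:shares}
Let $0\le k=o(n)$.
\begin{enumerate}
\item Under (L),
\[
\sigma^-=(1+o_P(1))\min\Big\{\frac12,\ 1-\frac{Q(n/\ell)}{Q(n)}\Big\}.
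\]
If $k\ge1$, the same formula holds for $\sigma^+$.
\item Under (P), $\sigma^\pm\to\frac12\big(1\pm\min\{1,1/\beta\}\big)$ in probability.
\end{enumerate}
\end{theorem}

For $k=0$, symmetry shows that $1-\sigma^+$ has the same law as $\sigma^-$. So the theorem gives the whole range of shares in each case.

For the salary distribution we strengthen (L).
\begin{enumerate}
\item[(L$^+$)] Condition (L) holds, and $a(n/t)/a(n)\to1$ uniformly for $1\le t\le\log n$.
\end{enumerate}
For a cdf $F$, write $F^-=F\cdot(1-\log F)$. Convergence of an empirical distribution always means weak convergence in probability.

\begin{theorem}\label{th:law}
Let $0\le k=o(n)$.
\begin{enumerate}
\item Assume (L$^+$), and let $F(x)=\exp(-e^{-x})$. The empirical distribution of $(v_j^--D)/a$ converges to $F^-$, and
\[
\vb^-=D+(\gamma-1+o_P(1))\,a,
\]
where $\gamma$ is Euler's constant. If $k\ge1$, the empirical distribution of $(v_j^+-D)/a$ converges to $F$, and $\vb^+=D+(\gamma+o_P(1))a$.
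\item Assume (P). There is exactly one cdf $F$ on $[0,\infty)$ such that
\begin{equation}\label{eq:rde}
F(x)=\exp\Big(-\int(x+y)^{-\beta}\,dF(y)\Big),\qquad x>0,
\end{equation}
and it has no atoms. The empirical distributions of $v_j^+/q$ and $v_j^-/q$ converge to $F$ and $F^-$, respectively.
\end{enumerate}
\end{theorem}

\subsection{Bad outliers and the salary level}

Assume (L), and put $\Lambda(x)=n\Gb(x)$, so that $\Lambda(q)=1$ and $\Lambda(r)=\ell$. Since $Q(nt)-q=\int_n^{nt}a(s)\,ds/s$ when $nt$ is large, Potter's bound gives $b=O(a)$. (For bounded $nt$, use $q/a=o(n^{1/8})$.) The same integral and $\ell\to\infty$ give
\begin{equation}\label{eq:aD}
a+a(n/\ell)=o(D).
\end{equation}

Claim~\ref{cl:upper} bounds salaries from above. For the matching lower bound, we must show that $S(M)$ is not dominated by a few firms with very low profits.

\begin{claim}\label{cl:tail}
Suppose that $r\ge(\frac12+\epsilon)q$ for a fixed $\epsilon>0$. Let $u_0\le q$ be deterministic with $u_0=r+o(q)$, and put $v_0=q-u_0$. Let $\Ev$ be the event that at least $n/2$ workers have $v_j^+\le v_0$, and let $Z_i=\Lambda(u_i^++v_0)$. Then for $z\ge0$,
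\[
\E\Big[\one_\Ev\sum_i\psi(u_i^+)\one\{Z_i\ge z\}\Big]\le Ce^{-z/4}\Lambda(u_0)+o(1),
\]
where $C$ depends only on $G$ and $\epsilon$.
\end{claim}

\begin{proof}
By (F2), on $\Ev$ at least $n/2$ workers have $v_j^+(M-i)\le v_0$. This latter event depends only on $M-i$. The version of \eqref{eq:cavity} for firms therefore gives
\begin{equation}\label{eq:lowtail}
\PP(\Ev,\ u_i^+\le y)\le e^{-\Lambda(y+v_0)/2},\qquad\text{and so}\qquad \PP(\Ev,\ Z_i\ge z)\le e^{-z/2}.
\end{equation}

Consider first the firms with $u_i^+\ge\epsilon q$. Put $\kappa=C_0/\epsilon$. By (L), $h(x)\le\kappa h(x+v_0)$ for $\epsilon q\le x\le u_0$. Integrating from $y$ to $u_0$ gives
\[
\log\frac{\Lambda(y)}{\Lambda(u_0)}\le\kappa\log\Lambda(y+v_0),\qquad \epsilon q\le y\le u_0.
\]
For $y\ge u_0$ we have $\Lambda(y)\le\Lambda(u_0)$. Also $\psi\le2\Gb$ on $[\epsilon q,\infty)$ for large $n$. Hence these firms satisfy
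\[
n\psi(u_i^+)\le2\Lambda(u_0)\max\{1,Z_i\}^\kappa,
\]
and by \eqref{eq:lowtail} they contribute at most $Ce^{-z/4}\Lambda(u_0)$.

For the other firms, note that $\epsilon q+v_0\le q/2+o(q)<Q(n/(6\ell))$, since $Q(n/(6\ell))\sim r$. So \eqref{eq:lowtail} gives $\PP(\Ev,\,u_i^+<\epsilon q)\le e^{-3\ell}$. In $M-i$ there are $k+1$ unmatched workers, so $\PP(u_i^+\le y)\le G(y)^{k+1}$. It follows that $\E\psi(u_i^+)^2\le2/(k+1)^2$. By Cauchy--Schwarz, these firms contribute at most
\[
\frac{\sqrt2\,n}{k+1}\,e^{-3\ell/2}\le\sqrt2\,e^{-\ell/2}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shares}, part 1]
Passing to subsequences, we may assume that $r/q$ converges.

Suppose that the limit exceeds $1/2$. Fix $\eta\in(0,1)$ and apply Claim~\ref{cl:tail} with $u_0=Q(n/(\eta\ell))$ and $z=0$. This gives $\E[\one_\Ev S(M)]\le C\eta\ell+o(1)$. If $k\ge1$, then $S(M)\ge\ell/2$ whp by Claim~\ref{cl:S}, so $\PP(\Ev)\le2C\eta+o(1)$. Outside $\Ev$, at least $n/2$ workers have
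\[
v_j^+>v_0=D-(1+o(1))\,a(n/\ell)\log(1/\eta).
\]
Since $\eta$ is arbitrary, Claim~\ref{cl:disp} gives $\vb^+\ge D-O_P(a+a(n/\ell))$. Adding or removing one worker changes $D$ by $o(a(n/\ell))$, and $r-Q(n/(6\ell))=O(a(n/\ell))$. Together with Claim~\ref{cl:upper}, this proves
\begin{equation}\label{eq:level}
\begin{aligned}
\vb^-&=D+O_P\big(a+a(n/\ell)\big)&&\text{for }k\ge0,\\
\vb^+&=D+O_P\big(a+a(n/\ell)\big)&&\text{for }k\ge1.
\end{aligned}
\end{equation}
By \eqref{eq:aD} and Claim~\ref{cl:disp}, the corresponding shares are $(1+o_P(1))D/q$.

Suppose now that the limit is at most $1/2$. Fix $\epsilon\in(0,\frac12)$ and let $\ell'=\Lambda((\frac12+\epsilon)q)$, so that $Q(n/\ell')=(\frac12+\epsilon)q$. Slow variation of $Q$ gives $\ell'\to\infty$ and $\ell'=o(\ell)$. Put $k'=\lceil ne^{-\ell'}\rceil$. Then $k'=o(n)$, and $k'>k$ for large $n$.

Add workers to $M$ until they outnumber the firms by $k'$. The parameter $\ell$ of the new market is $\ell'+o(1)$, so the first case applies and its mean profit is $(\frac12+\epsilon+o_P(1))q$. By (F2),
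\[
\ub^+(M)\le(\tfrac12+\epsilon+o_P(1))q.
\]
Adding firms instead, until they outnumber the workers by $k'$, gives the same bound for $\vb^+(M)$. Throughout the core $\ub+\vb=(1+o_P(1))q$, and $\epsilon$ is arbitrary. So both $\sigma^-$ and $\sigma^+$ tend to $1/2$.
\end{proof}

\subsection{Marginal contributions under power tails}

\begin{claim}\label{cl:power}
Assume (P). Equation \eqref{eq:rde} has a unique solution $F$ among cdfs on $[0,\infty)$, and $F$ has no atoms. The empirical distributions of $v_j^+/q$ and of $u_i^+/q$ both converge to $F$.
\end{claim}

\begin{proof}
Fix $\epsilon>0$, truncate at $\epsilon q$, and divide by $q$. The positive entries form a bipartite random graph with bounded mean degree. Since $m\sim n$ and $n\Gb(xq)\to x^{-\beta}$, the neighborhoods of any fixed depth of two given agents converge to independent Galton--Watson trees. In these trees, the weights from a vertex to its children form a Poisson process on $(0,\infty)$, with $L_\epsilon(x)=(x+\epsilon)^{-\beta}$ points above $x$ on average.

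On such a tree, recursion (F3) acts on distributions on $[0,\infty]$ by
\[
(TH)(x)=\exp\Big(-\int L_\epsilon(x+y)\,dH(y)\Big),\qquad x\ge0.
\]
The map $T$ is weakly continuous and reverses stochastic order. Iterate (F3) $2d$ times in the finite graph, and replace the values at depth $2d$ by $0$ or by $\infty$. When the neighborhood is a tree, this gives lower and upper bounds on the truncated marginal contribution that depend only on the neighborhood. Their limiting laws are $T^{2d}\delta_0$ and $T^{2d}\delta_\infty$. As $d\to\infty$ these converge monotonically to laws $H_1$ and $H_2$. The law $H_1$ is stochastically smaller, and $T\delta_\infty=\delta_0$ implies $TH_1=H_2$ and $TH_2=H_1$.

Let $X_1\sim H_1$ and $X_2\sim H_2$ be independent. For $x>0$ we have $H_1'(x)=-H_1(x)\,\E L_\epsilon'(x+X_2)$. Integrating,
\[
1-H_1(0)=-\E\int_{X_1}^\infty L_\epsilon'(x+X_2)\,dx=\E L_\epsilon(X_1+X_2).
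\]
The right side is symmetric, so $H_1(0)=H_2(0)$. This says that $\E L_\epsilon(X_2)=\E L_\epsilon(X_1)$. As $L_\epsilon$ is strictly decreasing and the laws are ordered, they coincide. Call the common law $F_\epsilon$. Then $T^{2d}H\to F_\epsilon$ for every $H$. The local bounds and a second moment argument show that the empirical distribution of truncated marginal contributions on either side converges to $F_\epsilon$.

By Claim~\ref{cl:trunc}, the empirical distribution of $v_j^+/q$ is within L\'evy distance $\epsilon+o_P(1)$ of $F_\epsilon$, and so is that of $u_i^+/q$. Hence $F_\epsilon$ is Cauchy as $\epsilon\downarrow0$, and its limit $F$ is the limit of both empirical distributions. Passing to the limit in $F_\epsilon=TF_\epsilon$ gives \eqref{eq:rde}. That equation makes $F$ continuous on $(0,\infty)$. It also gives $F(0)\le\exp(-F(0)x^{-\beta})$ for all $x>0$, so $F(0)=0$.

For uniqueness, let the law $H$ of $X$ solve \eqref{eq:rde}. Then $TH$ is the law of $(X-\epsilon)_+$, and
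\[
(T^2H)(x)=\exp\big(-\E(x+\max\{X,\epsilon\})^{-\beta}\big)\ge H(x).
\]
Iterating, $F_\epsilon$ is stochastically smaller than $H$. Applying $T$, it is stochastically larger than the law of $(X-\epsilon)_+$. Letting $\epsilon\downarrow0$ gives $H=F$.
\end{proof}

\subsection{The distribution of salaries}

We first treat (L$^+$) and (P) together. Under (P), we normalize productivities and payoffs by dividing by $q$, and put $L(x)=x^{-\beta}$ for $x>0$. Under (L$^+$), we normalize productivities, profits and salaries as
\[
\frac{\alpha-q}{a},\qquad\frac{u-r}{a},\qquad\frac{v-D}{a},
\]
and put $L(x)=e^{-x}$ for real $x$. Both normalizations preserve the relation $\alpha=u+v$. Adding or removing a bounded number of agents changes them negligibly, so we use the same one for all such markets.

Let $X_j$ and $Y_i$ be the normalized values of $v_j^+$ and $u_i^+$. The largest normalized entries of a row or column converge to the points $w_1>w_2>\cdots$ of a Poisson process with $L(x)$ points above $x$ on average. In both cases $\nu=F$ satisfies
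\begin{equation}\label{eq:common}
\int L(x+y)\,d\nu(y)=-\log F(x)\qquad\text{for all $x$ in the domain of $L$.}
\end{equation}
Under (L$^+$), this equation says only that $\int e^{-y}d\nu(y)=1$.

We repeatedly use an elementary fact:
\begin{enumerate}
\item[($*$)] if $A_n\le B_n$ have the same limit in distribution, then $B_n-A_n\to0$ in probability.
\end{enumerate}

\begin{claim}\label{cl:entry}
Fix an agent $z$. Let $\nu_n$ be the empirical distribution of the normalized marginal contributions, in $M-z$, of the agents on the other side.
\begin{enumerate}
\item Suppose that the random measures $\nu_n$ are tight, and that every subsequential limit satisfies \eqref{eq:common} almost surely. Then the conditional law, given $M-z$, of the normalized marginal contribution of $z$ converges in probability to $F$.
\item If $\nu_n\to F$, then the conditional law of the normalized marginal contribution in $M-z$ of the partner of $z$ converges in probability to $F^-$.
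\end{enumerate}
\end{claim}

\begin{proof}
The partner of $z$ has rank $O_P(1)$ by Claim~\ref{cl:holes}. So, up to an event whose probability is small when $K$ is large, the maximum in (F3) is attained among the $K$ largest entries of $z$. Their positions are uniformly random, independent of their values and of $M-z$. Take a subsequence along which $\nu_n\to\nu$ in distribution, and then let $K\to\infty$. The limiting conditional law is that of $\max_s(w_s-y_s)$, where the $y_s$ are i.i.d.\ with law $\nu$. Its cdf is $\exp(-\int L(x+y)\,d\nu(y))=F(x)$, which is not random.

When $\nu=F$, the maximizer is almost surely unique. By the Mecke formula for Poisson processes, its mark $y_s$ has law
\[
\Big(\int L(y+x)\,dF(x)\Big)dF(y)=-\log F(y)\,dF(y)=dF^-(y).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:minus}
Suppose that the empirical distribution of the $X_j$ converges to $F$ both in $M-i$ and in $M-i-i'$, for two firms $i,i'$. Then the empirical distribution of the normalized firm-optimal salaries in $M$ converges to $F^-$.
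\end{claim}

\begin{proof}
Let $W_i(M)$ be the normalized firm-optimal salary paid by $i$. By (F3), $W_i(M)=X_{\mu(i)}(M-i)$. By (F2) and ($*$), $X_j(M-i)-X_j(M-i-i')\to0$ in probability for a uniformly random worker $j$. Neither market contains row $i$, so the same holds for the $K$ favorite workers of $i$. The limiting maximizer in Claim~\ref{cl:entry} is unique. Letting $K\to\infty$, we see that whp $i$ has the same partner in $M$ and in $M-i'$, and that $W_i(M)=W_i(M-i')+o_P(1)$.

Given $M-i-i'$, the variables $W_i(M-i')$ and $W_{i'}(M-i)$ are independent, and their conditional laws converge to $F^-$. So $W_i(M)$ and $W_{i'}(M)$ are asymptotically independent with law $F^-$. By exchangeability their empirical distribution converges. The $k=o(n)$ unmatched workers do not affect the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Part 2 follows from Claims~\ref{cl:power} and~\ref{cl:minus}.

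For part 1, (L$^+$) gives $a(n/\ell)\sim a$ and $D\sim a\log\ell$. Iterating the condition, $a(n/t)\sim a$ uniformly for $1\le t\le(\log n)^K$, for each fixed $K$. Hence $q\ge(K-o(1))a\log\log n$ for every $K$, and $D=o(q)$. Thus Claim~\ref{cl:tail} applies, and \eqref{eq:level} holds with error $O_P(a)$. By Claim~\ref{cl:disp}, the $Y_i$ and the normalized firm-optimal salaries have mean square $O_P(1)$. So do the $X_j$ when $k\ge1$.

\emph{Step 1: if $k\ge1$, every subsequential limit $\nu$ of the empirical distribution of the $Y_i$ satisfies \eqref{eq:common}.} By Claim~\ref{cl:S},
\[
\frac1n\sum_i\frac{n\psi(r+aY_i)}{\ell}=\frac{S(M)}\ell\to1
\]
in probability. Also $n\psi(r+ay)/\ell\to e^{-y}$, uniformly on each half-line $[-K',\infty)$. It remains to show that the firms with $Y_i<-K'$ contribute little when $K'$ is large. Apply Claim~\ref{cl:tail} with $u_0=r-Ka$ and $v_0=D+Ka$. For large $K$, the event $\Ev$ has probability close to one. If $Y_i<-K'$, then $Z_i\ge\Lambda(q-(K'-K)a)\ge e^{K'-K}/2$ for large $n$. Since $\Lambda(u_0)\sim e^K\ell$, the expected contribution of these firms on $\Ev$ is at most
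\[
Ce^K\exp(-e^{K'-K}/8)+o(1).
\]
Letting $n$, then $K'$, then $K$ tend to infinity gives $\int e^{-y}d\nu=1$ almost surely.

\emph{Step 2: if $k\ge2$, the empirical distribution of the $X_j$ converges to $F$.} By Step 1 and Claim~\ref{cl:entry}, the conditional law of $X_j$ given $M-j$ converges to $F$. Let $M'=M+j_0$. The same conclusion holds in $M'$ and in $M'-j'$ for $j'\ne j$. By (F2) and ($*$),
\[
X_j(M)=X_j(M')+o_P(1)=X_j(M'-j')+o_P(1).
\]
Given $M'-j-j'$, the variables $X_j(M'-j')$ and $X_{j'}(M'-j)$ are independent, with conditional laws converging to $F$. Hence $X_j(M)$ and $X_{j'}(M)$ are asymptotically independent, which suffices.

\emph{Step 3: if $k\ge1$, the empirical distribution of the $Y_i$ converges to $F$.} By Step 2 in $M-i$ and Claim~\ref{cl:entry}, the conditional law of $Y_i$ given $M-i$ converges to $F$. By (F2) and ($*$), removing another firm or adding a worker changes $Y_i$ by $o_P(1)$. Finally, $Y_i(M-i')$ and $Y_{i'}(M-i)$ are independent given $M-i-i'$, with conditional laws converging to $F$.

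\emph{Step 4: the same holds for $k=0$.} Let $M'=M+j_0$ and $e_i=Y_i(M')-Y_i(M)\ge0$. By (F1),
\[
u_i^+(M)-u_{i'}^+(M)=u_i^+(M-i')-u_{i'}^+(M-i).
\]
By Step 3, $Y_i(M-i')=Y_i(M'-i')+o_P(1)=Y_i(M')+o_P(1)$, and likewise with $i$ and $i'$ interchanged. Thus $e_i-e_{i'}\to0$ in probability.

Fix $\delta>0$. All but $o_P(n)$ firms have $|e_i-e_1|\le\delta$. On the event $e_1>2\delta$ these firms have $e_i>\delta$, so the first part of Claim~\ref{cl:balanced} gives
\[
\Delta_{ij^*}=u_i^+(M)\le r+a\big(Y_i(M')-\delta\big).
\]
The empirical distribution of the $Y_i(M')$ converges to $F$, so on this event
\[
S_{j^*}/\ell\ge\int e^{\delta-y}\,dF(y)-o_P(1)=e^\delta-o_P(1).
\]
By the second part of Claim~\ref{cl:balanced}, the event has vanishing probability. So $e_i\to0$ in probability, and the conclusion passes from $M'$ to $M$.

Step 4 gives the conclusion of Step 1 for $k=0$. The proof of Step 2 therefore works for $k=1$ too. Claim~\ref{cl:minus} now gives the law of the firm-optimal salaries for all $k\ge0$. The means converge because the mean squares are $O_P(1)$. The law $F$ has mean $\gamma$. The law $F^-$ is that of $-\log\Gamma$, where $\Gamma$ is the sum of two independent standard exponential variables, and has mean $\gamma-1$.
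\end{proof}

\subsection{Good outliers and the width of the core}

The shares under (P) can be computed without solving \eqref{eq:rde}.

\begin{proof}[Proof of Theorem~\ref{th:shares}, part 2]
Let $\beta>1$. An agent's payoff is at most her largest entry. By Potter's bound, this entry divided by $q$ is bounded in $L^p$ for $1<p<\beta$. So the empirical means converge along with the empirical distributions. Let $X,X'$ be independent with law $F$, and let $X^-$ have law $F^-$. Since $V=\sum_iu_i^++\sum_jv_j^-$,
\[
\sigma^-\to\frac{\E X^-}{\E X+\E X^-},\qquad \sigma^+\to\frac{\E X}{\E X+\E X^-}.
\]
Put $A=\E(X+X')^{1-\beta}$. By \eqref{eq:rde} and symmetry,
\[
\E X^-=-\int x\log F(x)\,dF(x)=\E\big[X(X+X')^{-\beta}\big]=\frac A2 .
\]
In particular $0<A<\infty$. Also
\[
\E X-\E X^-=-\int_0^\infty F(x)\log F(x)\,dx=\E\int_X^\infty(x+X')^{-\beta}dx=\frac A{\beta-1}.
\]
Thus $\E X+\E X^-=A\beta/(\beta-1)$, and the two limits are $(\beta-1)/(2\beta)$ and $(\beta+1)/(2\beta)$.

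Let $\beta\le1$. If $j$ is matched to $i$, then $v_j^-\le\alpha_{ij}$, and by (F3) also $v_j^-=v_j^+(M-i)\le\max_{i'\ne i}\alpha_{i'j}$. So $v_j^-$ is at most the second largest entry of column $j$, and $\PP(v_j^->xq)\le(n\Gb(xq))^2$. Take $p=\min\{1,3\beta/2\}$. Potter's bound gives $\E(v_j^-/q)^p=O(1)$. Since $p\le1$, it follows that $\sum_jv_j^-=O_P(n^{1/p}q)$.

If $\beta<1$, then $p>\beta$ and $q=n^{1/\beta+o(1)}$, while $V\ge\max_{i,j}\alpha_{ij}=n^{2/\beta+o_P(1)}$. If $\beta=1$, then $p=1$. In this case \eqref{eq:rde} gives $1-F(x)\sim1/x$, so $F$ has infinite mean and $V/(nq)\ge\ub^+/q\to\infty$ in probability. In both cases $\sigma^-\to0$. The same argument for firms gives $\sigma^+\to1$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Balanced markets}

We begin with the conjecture of \citet{hr2014}.

\begin{corollary}\label{cor:exp}
In a balanced market with standard exponential productivities,
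\[
\sum_jv_j^-=n\big(\log\log n+\gamma-1+o_P(1)\big).
\]
The fraction of workers with $v_j^-\le\log\log n+x$ converges in probability to $(1+e^{-x})\exp(-e^{-x})$.
\end{corollary}

\begin{proof}
Here $Q(t)=\log t$, $a=1$ and $D=\log\log(n+1)$. Apply Theorem~\ref{th:law}.
\end{proof}

The table lists what Theorem~\ref{th:shares} gives for some other distributions in a balanced market. The first three rows satisfy (L$^+$), so that $\sigma^-$ is asymptotic to $(a/q)\log\log n$. In the fourth row $xh(x)=c(1+\log\log x)$, so (L) holds and $Q(n/\log n)/Q(n)\to e^{-1/c}$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Distribution & Workers' firm-optimal share\\
\hline
Half-normal & $\sim\log\log n/(2\log n)$\\
Weibull, $\Gb(x)=\exp(-x^\tau)$ & $\sim\log\log n/(\tau\log n)$\\
Standard lognormal & $\sim\log\log n/\sqrt{2\log n}$\\
$\Gb(x)=x^{-c\log\log x}$ for large $x$ & $\to\min\{1/2,\,1-e^{-1/c}\}$\\
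Pareto, $\beta>1$ & $\to(\beta-1)/(2\beta)$\\
Pareto, $\beta\le1$ & $\to0$\\
\hline
\end{tabular}
\end{center}

The fourth row contains a phase transition. For $c>1/\log2$, a nondegenerate interval of shares survives in the limit. For $0<c\le1/\log2$, every core allocation gives almost every agent about $q/2$, by Theorem~\ref{th:shares} and Claim~\ref{cl:disp}. The core then converges even though the market is exactly balanced.

\subsection{Unbalanced markets}

\begin{corollary}\label{cor:unbalanced}
Fix $\epsilon>0$. Under (L), if $1\le k\le n^{1-\epsilon}$, then uniformly over the core the workers' share is
\[
(1+o_P(1))\min\Big\{\frac12,\ 1-\frac{Q(n/\log n)}{Q(n)}\Big\}.
\]
Under (P), an excess of $o(n)$ agents on either side has no effect on the limiting range of shares.
\end{corollary}

\begin{proof}
In the first case $\ell$ is within a constant factor of $\log n$. Such a factor changes $D$ by $O(a(n/\ell))=o(D)$. The second statement is part 2 of Theorem~\ref{th:shares}, applied with either side as the long one.
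\end{proof}

For example, with Pareto productivities of exponent $2$, the workers' shares in the core fill the interval $[1/4,3/4]$ in the limit, whether workers are slightly scarce or slightly abundant. Under (P), the choice of core allocation also affects top incomes. Equation \eqref{eq:rde} gives $1-F(x)\sim x^{-\beta}$, and hence $1-F^-(x)\sim x^{-2\beta}/2$. Moving from the worker-optimal to the firm-optimal allocation doubles the Pareto exponent of the limiting salary distribution.

\section{Conclusion}\label{sec:conclusion}

The law of one price and the advantage of the short side appear together when productivities are bounded, but they rest on different properties of the tail. Theorem~\ref{th:iff} separates them among all continuous distributions. Under (L) or (P), formula \eqref{eq:formula} measures the effect of each kind of outlier. It confirms the bad-outlier heuristic for light tails, up to the point where that heuristic would give the workers half of the surplus.

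Three questions remain open. First, we have no formula for the shares when the tail is irregular. Second, our results on shares assume $k=o(n)$; under power tails, an imbalance of order $n$ should lead to a two-sided version of \eqref{eq:rde}. Third, the proofs use exchangeability of the agents, and so they do not cover productivities with a systematic complementary component, such as the Cobb--Douglas case raised by \citet{hr2014}.

\end{document}
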